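# Sparse Learning with Optimal Mistake Bounds and Model Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many mistakes a large margin learner must make when its classifier may use only $s$ features. Suppose the examples lie in the unit ball and a vector $u$ separates them with margin 1. The soft-thresholding perceptron of Xie, Fan, Verscheure and Ren has a mistake bound of order $\sum_j u_j^2$, and their theorem does not bound its density. We prove the bound $O(\sum_j\ln(1+u_j^2))$ for a deterministic learner that uses slightly more than $\|u\|_1^2/4$ features. The bound is independent of the dimension and is optimal for every list of weight magnitudes. The constant $1/4$ is sharp: just below it, a target with $k$ equal weights forces $e^{\Omega(k)}$ mistakes. We also determine the trade-off at lower densities and obtain an optimal generalization bound. The main learner tolerates numerical error but does not run in polynomial time. Two faster variants each keep one of its guarantees.

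## 1 Introduction

This paper concerns the convergence of sparse large margin classifiers. A learner receives labeled examples $(x,y)\in\mathbb R^d\times\{-1,1\}$ with $\|x\|\le R$. Xie et al. [18] follow each perceptron update by soft-thresholding at a level $\lambda>0$. The assumption of their main result (Theorem 2) is equivalent to the existence of a unit vector $\bar u$ and a number $\rho>0$ with

$$y\langle \bar u,x\rangle\ \ge\ \gamma:=\rho+\lambda\|\bar u\|_1\qquad\text{for all examples.}\tag{1}$$

They prove that at most $R^2/\rho^2$ mistakes occur, and derive a generalization bound by compression. Under the same assumption, we obtain

$$\frac{192\gamma}{\rho}\sum_{j=1}^d\ln\Big(1+\frac{12R^2\bar u_j^2}{\gamma\rho}\Big)\ \text{ mistakes, using }\ \Big\lceil\frac{R^2}{4\lambda^2}\Big\rceil\ \text{ features.}\tag{2}$$

This mistake bound is always $O(R^2/\rho^2)$, and it can be exponentially smaller.

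To compare with other work, scale so that $R=1$, put $u=\bar u/\gamma$, and suppose $u$ has $k$ non-zero entries of size $L\ge2$. The perceptron bound [15] is $kL^2$. Winnow and halving [11] give $O(k^2L^2\ln d)$ and $O(k\ln(dL))$. The recent sequential fat-shattering estimates of Bullins et al. [3] yield $\tilde O(\|u\|_p^p)$ for $1\le p<2$, which is at best $\tilde O(kL)$; see [14] for an efficient method in the related optimization problem. For constant $\rho/\gamma$, our bound is $O(k\ln L)$.

The closest technique is the heavy-tailed prior of Dalalyan and Tsybakov [4]. Gerchinovitz [8] used it to obtain square-loss regret bounds that are logarithmic in the weights. When density is unrestricted, our upper bound is an adaptation of that idea. Those forecasters use all the features, however, and our main task is to keep the bound with a sparse classifier. Truncated gradient [10] encourages sparsity without guaranteeing it. Order $\|u\|_1^2$ features are known to be needed to approximate certain dense predictors [16]. We show that a learner needs that many even when the target is sparse.

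Our results are as follows. First, we prove (2), with a version for inseparable data and a generalization bound. Second, we show that $\sum_j\ln(1+u_j^2)$ is the optimal order for each list of weight magnitudes, and that $\|u\|_1^2/4$ is a sharp density threshold. Third, for every target and all densities above a constant multiple of its own, we determine the trade-off up to a constant factor in density and a polynomial in the number of mistakes.

**Table 1: Notation**

| Notation | Definition |
|---|---|
| $\lVert v\rVert$, $\lVert v\rVert_0$ | Euclidean norm; number of non-zero entries |
| $v_J$ | $v$ with the entries outside $J$ set to zero |
| $\Psi(u)$ | $\sum_j\ln(1+u_j^2)$ |
| $\mathrm{Orb}(u)$ | Vectors obtained from $u$ by permuting entries and changing signs |
| $M_s(u)$ | Optimal mistake bound for $\mathrm{Orb}(u)$ at density $s$ |
| $\mathrm{KL}$ | Relative entropy, with natural logarithms |

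## 2 Challenges for Existing Sparse Learners

Table 1 lists the notation. Unless $R$ is mentioned, all examples satisfy $\|x\|\le1$. A vector $u$ *separates* $(x,y)$ if $y\langle u,x\rangle\ge1$. A score of zero gives the prediction $+1$.

A learner has *density* $s$ if, before each example, it fixes a classifier that depends on at most $s$ coordinates. After predicting, it sees the whole example and its label. Its memory is unrestricted. We write $M_s(u)$ for the least worst-case number of mistakes of a deterministic learner of density $s$, over sequences separated by a member of $\mathrm{Orb}(u)$. Lower bounds on $M_s(u)$ therefore apply even when the weight magnitudes are known.

We first explain why a new learner is needed.

### 2.1 Slow Convergence of Soft-Thresholding

Run the algorithm of [18] with learning rate 1, $d=2$, $\bar u=(1,0)$ and $\lambda,\rho\le R/4$. Give it positive examples $(\gamma,\xi)$. Take $\xi=R/4+\lambda$ at first, and $\xi=-\operatorname{sgn}(w_2)(R/2+\lambda)$ afterwards, where $w$ is the current model. These examples have norm below $R$ and satisfy (1).

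After $t\ge1$ updates, $w=(t\rho,\pm R/4)$. The next score is at most $t\rho\gamma-R^2/8$, so there are at least $R^2/(8\rho\gamma)-1$ mistakes. For $\rho=\lambda$ this is of order $R^2/\lambda^2$, whereas (2) is of order $\ln(R/\lambda)$.

### 2.2 Limits of Linear Learners

Call a learner *linear* if it predicts the sign of $\langle w,x\rangle$, with $w$ fixed before $x$ arrives. No update rule lets a deterministic linear learner attain $O(\Psi(u))$.

**Lemma 1.** *Let $\|u\|\ge1$ and $d\ge\|u\|^2+\|u\|_0$. Every deterministic linear learner makes at least $\frac14\sum_j\min\{|u_j|,u_j^2\}$ mistakes on some sequence separated by a member of $\mathrm{Orb}(u)$.*

*Proof.* We treat disjoint blocks of coordinates in turn. An entry of magnitude $L\ge2$ receives a block of $\lfloor L\rfloor$ positions, all initially live. While $n\ge2$ positions are live, let $i$ be a live position with the largest $|w_i|$. Put $x_i=-\operatorname{sgn}(w_i)(n-1)/L$, put $1/L$ at the other live positions, and put zero elsewhere. Then $\|x\|^2\le n(n-1)/L^2\le1$ and $\langle w,x\rangle\le0$. Present $(-x,-1)$, which is misclassified, and remove $i$ from the live set. The weight $L$ at the last live position separates all these examples. We have forced $\lfloor L\rfloor-1\ge L/3$ mistakes.

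An entry of magnitude in $[1,2)$ forms a group by itself. Collect the entries of magnitude below 1 greedily into groups of squared norm in $[1,2)$, leaving a remainder of squared norm below 1. A group $g$ forces one mistake on $g/\|g\|$, since either label is separated by one of $\pm g$.

If $M$ mistakes are forced in total, then $M\ge1$ and the sum in the statement is at most $3M+1\le4M$. ∎

## 3 Sparse Learning with an Optimal Mistake Bound

Section 3.1 describes the learner. Sections 3.2 and 3.3 prove convergence above and below the density threshold. Sections 3.4 and 3.5 treat generalization and running time.

### 3.1 The Proposed Method

The learner holds a distribution $\nu$ on a finite set $U\subset\mathbb R^d$ of candidates. Candidates vote through the odd function $\phi$ given for $z\ge0$ by

$$\phi(z)=\begin{cases}z,&z\le1,\\ \tfrac32-\tfrac12(2-z)^2,&1\le z\le2,\\ \tfrac32,&z\ge2.\end{cases}$$

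Thus $|\phi|\le3/2$, $0\le\phi'\le1$, and $\phi'$ is 1-Lipschitz.

Let $\zeta\in\mathbb R^d$ have independent coordinates with probability density $\frac{2}{\pi\sigma}(1+z^2/\sigma^2)^{-2}$. Each has mean zero and variance $\sigma^2$. Let $P$ be the law of $\zeta$, and let $P_\nu$ be the law of $v+\zeta$ with $v\sim\nu$ independent of $\zeta$. We write $P_u$ when $\nu$ is the point mass at $u$. The learner keeps a counter $N(v)$ for each candidate and approximately minimizes the convex function

$$G(\nu)=\mathrm{KL}(P_\nu\|P)+\tfrac12\,\mathbb E_\nu N(v).\tag{3}$$

**Algorithm 1: Sparse Voting**

*Input:* finite set $U$, margin threshold $\tau$, gap $\Delta\in(0,1]$, density $s$.

1. Set $\sigma^2=\Delta/8$ and $N\equiv0$.
2. Find $\nu$ with $G(\nu)\le\inf G+\Delta/48$.
3. Let $J$ index the $\min\{s,d\}$ largest of the numbers $\mathbb E_\nu|v_j|$.
4. Predict the sign of $f(x)=\mathbb E_\nu\,\phi(\langle v,x_J\rangle)$ until some $(x,y)$ is misclassified.
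5. Add 1 to $N(v)$ for every $v$ with $y\langle v,x\rangle<\tau$, and return to line 2.

The choices in lines 2 and 3 follow a fixed rule that depends only on the counters. Relative entropy minimization has been used for mistake bounds before [13]. Here the dense vector $\zeta$ appears only in the objective, so the voters can be confined to an $\ell_1$ ball. This allows line 3 to discard features.

### 3.2 Convergence of the Proposed Method

We use a standard inequality [7]. If $J$ indexes the $s$ largest magnitudes of a vector $b$, then

$$\|b-b_J\|\le\frac{\|b\|_1}{2\sqrt s}.\tag{4}$$

Indeed, if $\theta$ is the $s$-th largest magnitude, the square of the left side is at most $\theta(\|b\|_1-s\theta)\le\|b\|_1^2/(4s)$. The next lemma is a variant of the estimates in [4, 8].

**Lemma 2.** *For every $u$, $\ \mathrm{KL}(P_u\|P)\le2\sum_j\ln\big(1+\tfrac34u_j^2/\sigma^2\big)$.*

*Proof.* Put $W=\zeta_j/\sigma$ and $b=u_j/\sigma$. The variable $W$ is symmetric and $\mathbb E(1+W^2)^{-1}=3/4$. By Jensen's inequality, coordinate $j$ contributes

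$$2\,\mathbb E\ln\frac{1+(W+b)^2}{1+W^2}\le2\ln\mathbb E\frac{1+(W+b)^2}{1+W^2}=2\ln\big(1+\tfrac34b^2\big).\qquad∎$$

The following lemma uses only lines 1, 2 and 5, so it also applies to other prediction rules.

**Lemma 3.** *Fix $c\in\mathbb R$. Suppose that at each update the current $\nu$ and the example satisfy*

$$\mathbb E_\nu\,\phi(y\langle v,x\rangle+c)\le\phi(\tau+c)-\Delta.\tag{5}$$

*Then after $M$ updates, for every $u\in U$,*

$$M\le\frac{96}{\Delta}\sum_j\ln\Big(1+\frac{6u_j^2}{\Delta}\Big)+\frac{24}{\Delta}N(u).$$

*Proof.* We show that each update raises $\inf G$ by at least $\Delta/48$. Let $G$ be the objective before the update. Let $\nu'$ be any distribution on $U$, and put $q=\nu'\{v:y\langle v,x\rangle<\tau\}$. The new objective at $\nu'$ is $G(\nu')+q/2$.

Define $\psi(z)=1+\big(\phi(z+c)-\phi(\tau+c)\big)/6$. Then $\frac12\le\psi\le\frac32$, and $\psi\ge1$ on $[\tau,\infty)$. The derivative of $\psi$ is $\frac16$-Lipschitz. The derivative of $1/\psi$ is Lipschitz with constant $\frac16\cdot4+\frac2{36}\cdot8=\frac{10}9$.

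Let $p,p'$ be the densities of $P_\nu,P_{\nu'}$, and put $g(w)=\psi(y\langle w,x\rangle)$. The variable $\langle\zeta,x\rangle$ has mean zero and variance at most $\sigma^2$. Taylor's inequality and (5) give

$$\int gp\le1-\frac\Delta6+\frac{\sigma^2}{12},\qquad\int\frac{p'}g\le1+q+\frac{5\sigma^2}9.$$

Since $2\sqrt{pp'}\le gp+p'/g$ and $\sigma^2=\Delta/8$,

$$\int(\sqrt p-\sqrt{p'})^2\ge\frac\Delta6-\frac{23}{36}\sigma^2-q\ge\frac\Delta{12}-q.\tag{6}$$

By Lemma 2 and convexity, all values of $G$ are finite. Put $\bar\nu=(\nu+\nu')/2$ and $t=(p-p')/(p+p')$. The terms of $G$ that are linear in the distribution cancel in the following expression:

$$\begin{aligned}G(\nu)+G(\nu')-2G(\bar\nu)&=\int\frac{p+p'}2\big[(1+t)\ln(1+t)+(1-t)\ln(1-t)\big]\\&\ge\frac12\int\frac{(p-p')^2}{p+p'}\ \ge\ \frac12\int(\sqrt p-\sqrt{p'})^2.\end{aligned}$$

The first inequality holds because the bracket is at least $t^2$. By (6) and line 2,

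$$G(\nu')+\frac q2\ge2G(\bar\nu)-G(\nu)+\frac\Delta{24}\ge\inf G+\frac\Delta{48}.$$

This proves the claimed increase. Initially $\inf G\ge0$. At the end $\inf G\le\mathrm{KL}(P_u\|P)+N(u)/2$, and Lemma 2 completes the proof. ∎

We can now prove the main result.

**Theorem 1.** *Let $s\ge1$ be an integer, $0<\varepsilon<1$ and $B=2(1-\varepsilon)\sqrt s$. Run Algorithm 1 with*

$$U=\{v\in h\mathbb Z^d:\|v\|_1\le B\},\qquad h=\frac{\varepsilon^2}{32\sqrt s},\qquad\tau=1-\frac\varepsilon4,\qquad\Delta=\frac\varepsilon2.$$

*Suppose $f(x)$ is computed from $x_J$ with absolute error at most $\varepsilon/4$. For every sequence, and every $u$ with $\|u\|_1\le B$ that separates all but $K$ of its examples, the number of mistakes is at most*

$$\frac{192}\varepsilon\sum_j\ln\Big(1+\frac{12u_j^2}\varepsilon\Big)+\frac{48K}\varepsilon.$$

*Proof.* Put $b_j=\mathbb E_\nu|v_j|$, so that $\|b\|_1\le B$. By Cauchy–Schwarz and (4),

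$$\mathbb E_\nu|\langle v,x-x_J\rangle|\le\|b-b_J\|\le1-\varepsilon.$$

At a mistake, $yf(x)\le\varepsilon/4$. As $\phi$ is odd and 1-Lipschitz,

$$\mathbb E_\nu\phi(y\langle v,x\rangle)\le\frac\varepsilon4+1-\varepsilon=\phi(\tau)-\Delta.$$

Thus (5) holds with $c=0$.

Round each entry of $u$ towards zero to a multiple of $h$, obtaining $\hat u\in U$. Then $|\hat u_j|\le|u_j|$ and $\|u-\hat u\|^2\le h\|u\|_1\le\varepsilon^2/16$. Hence $\hat u$ has margin at least $\tau$ on every example that $u$ separates, and $N(\hat u)\le K$. Apply Lemma 3 to $\hat u$. ∎

**Corollary 1.** *Under assumption (1), a deterministic learner given $R$, $\lambda$ and $\rho/\gamma$ attains (2).*

*Proof.* Divide the examples by $R$. Take $u=R\bar u/\gamma$, $\varepsilon=\rho/\gamma$ and $s=\lceil R^2/(4\lambda^2)\rceil$. Then $u$ separates all examples and $\|u\|_1=(1-\varepsilon)R/\lambda\le B$. ∎

**Discussion.** For fixed $\varepsilon$ and $K=0$, Theorem 1 gives $O(\Psi(u))$ mistakes. The learner does not need to know $\Psi(u)$. For $0<p\le2$ and $k\ge\|u\|_0$,

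$$\Psi(u)\le\frac2p\|u\|_p^p\qquad\text{and}\qquad\Psi(u)\le k\ln\Big(1+\frac{\|u\|^2}k\Big).$$

The theorem therefore covers the non-convex classes $p<1$, with no dependence on $d$. Each candidate weight takes $O(\ln(2s/\varepsilon))$ bits. Numerical errors do not accumulate, because only integer counters pass from one update to the next.

### 3.3 Convergence at Lower Densities

For $u\ne0$ and $a>0$, define

$$\Gamma=\sum_j\ln\Big(1+\frac{|u_j|}a\Big),\qquad A=a\Gamma.\tag{7}$$

As $a$ grows, $A$ increases from $0$ to $\|u\|_1$. We show that density of order $A^2$ costs a factor $e^{O(\Gamma)}$ in mistakes. To do so, we reweight the voters towards those whose large entries lie in a common set. The extremal choice of this set is modeled on the spreadness argument for sunflowers [1].

**Lemma 4.** *Suppose $A^2\ge8\|u\|_0$ and $s\ge136A^2$. For every distribution $\nu$ on $\mathrm{Orb}(u)$, there are a distribution $\tilde\nu\le e^{4\Gamma}\nu$ and a set $J$ with $|J|\le s$ such that*

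$$\sum_{j\notin J}\big(\mathbb E_{\tilde\nu}|v_j|\big)^2\le\frac1{16}.$$

*Proof.* Write $v=v'+v''$, where $v'$ keeps the entries of magnitude greater than $a$. The numbers $n=\|v'\|_0$ and $\beta=\|v''\|_1$ are constant on $\mathrm{Orb}(u)$. Since $\min\{z,1\}\le\ln(1+z)/\ln2$ for $z\ge0$, we have $na+\beta\le A/\ln2$. Put $r=\lfloor s/2\rfloor$, so that $r\ge67A^2\ge2n$.

We first find $\tilde\nu$ and a set $T$ with $|T|\le r$ and

$$\sum_{j\notin T}\big(\mathbb E_{\tilde\nu}|v_j'|\big)^2\le\frac{2n^2a^2}r.\tag{8}$$

If $n=0$, take $T=\emptyset$ and $\tilde\nu=\nu$. Otherwise put $Q=e^{2\Gamma/n}$ and $t_j(v)=1+Q(v_j'/a)^2$. When $v_j'\ne0$ we have $t_j(v)\le Q(1+|v_j|/a)^2$. Hence, for every $T$,

$$1\le\prod_{j\in T}t_j(v)\le Q^ne^{2\Gamma}=e^{4\Gamma}.$$

Choose $T$ to maximize $e^{-4\Gamma|T|/r}\,\mathbb E_\nu\prod_{j\in T}t_j(v)$. Comparison with the empty set gives $|T|\le r$. Let $\tilde\nu(v)$ be proportional to $\nu(v)\prod_{j\in T}t_j(v)$. Then $\tilde\nu\le e^{4\Gamma}\nu$.

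For $j\notin T$, comparison with $T\cup\{j\}$ gives

$$\mathbb E_{\tilde\nu}t_j(v)\le e^{4\Gamma/r}=Q^{2n/r}\le1+\frac{2n}rQ,$$

where the last step uses $2n/r\le1$. Thus $\mathbb E_{\tilde\nu}(v_j')^2\le2na^2/r$. By Cauchy–Schwarz,

$$\big(\mathbb E_{\tilde\nu}|v_j'|\big)^2\le\tilde\nu\{v_j'\ne0\}\cdot\frac{2na^2}r.$$

These probabilities sum to at most $n$, which proves (8).

Form $J$ by adding to $T$ the indices of the $\min\{r,d\}$ largest numbers $\mathbb E_{\tilde\nu}|v_j''|$. By (4), (8) and the triangle inequality, the square root of the sum in the lemma is at most

$$\frac{\sqrt2\,na+\beta/2}{\sqrt r}\le\frac{\sqrt2}{\sqrt{67}\,\ln2}<\frac14.\qquad∎$$

**Theorem 2.** *If $A^2\ge8\|u\|_0$ and $s\ge136A^2$, then $M_s(u)\le10^4e^{8\Gamma}\Psi(u)$ in every dimension.*

*Proof.* Run Algorithm 1 with $U=\mathrm{Orb}(u)$, $\tau=1$ and $\Delta=e^{-4\Gamma}/4$. In lines 3 and 4, use the set $J$ and the distribution $\tilde\nu$ from Lemma 4. At a mistake, the Lipschitz property of $\phi$ gives

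$$\mathbb E_{\tilde\nu}\,\phi(y\langle v,x\rangle+1)\le0+\frac14+1=\phi(2)-\frac14.$$

The function $\phi(2)-\phi$ is non-negative and $\nu\ge e^{-4\Gamma}\tilde\nu$. Hence (5) holds with $c=1$. The counter of the target stays at zero. Lemma 3 and the inequality $\ln(1+\alpha z)\le\alpha\ln(1+z)$ for $\alpha\ge1$ now bound the mistakes by $576\Psi(u)/\Delta^2=9216e^{8\Gamma}\Psi(u)$. ∎

### 3.4 Generalization Error Bound of the Proposed Method

Given a sample $Z$ of size $m$, repeatedly feed the learner of Theorem 1 the first example of $Z$ that it misclassifies. Output the current classifier when no such example remains. If the run never ends, define the output to be the constant $+1$.

A compression scheme selects a subsequence $\kappa(Z)$ and reconstructs a classifier from it. It is *stable* if deleting examples outside $\kappa(Z)$ leaves that classifier unchanged.

**Lemma 5** (Hanneke and Kontorovich [9]). *For a stable compression scheme and an i.i.d. sample $Z$ of size $m$, the following holds with probability at least $1-\delta$. If the reconstructed classifier is consistent with $Z$, its error is at most $\frac4m\big(6|\kappa(Z)|+\ln\frac e\delta\big)$.*

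**Theorem 3.** *Let $Z$ be an i.i.d. sample of $m$ labeled examples in the unit ball. With probability at least $1-\delta$, for every $u$ with $\|u\|_1\le B$ that separates $Z$, the procedure stops with a classifier of density $s$ and error at most*

$$\frac4m\Big(\frac{1152}\varepsilon\sum_j\ln\Big(1+\frac{12u_j^2}\varepsilon\Big)+\ln\frac e\delta\Big).$$

*Proof.* Let $\kappa(Z)$ consist of the examples ever fed to the learner, and reconstruct by running the same procedure. Deleting other examples never changes the first misclassified example, so the scheme is stable. With a fixed measurable routine for the score, the scheme is measurable, since the counters take countably many values. If $u$ separates $Z$, Theorem 1 bounds the length of the run and hence $|\kappa(Z)|$. The output is consistent with $Z$, so Lemma 5 applies. ∎

### 3.5 Faster Variants

Line 2 of Algorithm 1 is a convex program with a very large number of variables. Each of the two guarantees can be obtained separately at lower cost. The first variant keeps the density. With the parameters of Corollary 1, its mistake bound is exactly the bound $R^2/\rho^2$ of [18].

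**Proposition 1.** *In the setting of Theorem 1 with $K=0$, a linear learner of density $s$ makes at most $\|u\|^2/\varepsilon^2$ mistakes, using $O(d\ln 2d)$ operations per update.*

*Proof.* Start from $w=0$ and predict with the $s$ entries of $w$ of largest magnitude. At a mistake, replace $w$ by the Euclidean projection of $w+\varepsilon yx$ onto $\{v:\|v\|_1\le B\}$. This is a soft-thresholding step computable by sorting [5]. By (4), a mistake implies $y\langle w,x\rangle\le1-\varepsilon$. So $\|w-u\|^2$ falls by at least $2\varepsilon^2-\varepsilon^2=\varepsilon^2$. ∎

The second variant keeps the mistake bound but has no density guarantee.

**Proposition 2.** *Let $\Psi_0\ge1$. There is a learner that draws $n=e^{O(\Psi_0)}(d\ln 2d+\ln\frac1\delta)$ random vectors once and then uses $O(nd)$ operations per example. With probability at least $1-\delta$, it makes $O(\Psi_0)$ mistakes on every sequence separated by some $u$ with $\Psi(u)\le\Psi_0$.*

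*Proof.* Take $\sigma=1/4$, $p=e^{-48\Psi_0}/4$ and $T=\lfloor5\ln(2/p)\rfloor+1$. Given $T$ examples, let $E$ be the set of $w$ for which $y\langle w,x\rangle\le0$ on at most $T/8$ of them. If $u$ separates the examples, the inequalities of Chebyshev and Markov give $P_u(E)\ge1/2$. By Lemma 2 and data processing,

$$24\Psi_0\ge\mathrm{KL}(P_u\|P)\ge\tfrac12\ln\frac1{P(E)}-\ln2.$$

Thus $P(E)\ge p$.

Draw $n$ vectors from $P$. The sets $E$ cut out at most $(2n+1)^{dT}$ subsets of any $2n$ points. By the inequality of Vapnik and Chervonenkis [17], all their empirical frequencies are within $p/2$ of their probabilities, except with probability at most $4(2n+1)^{dT}e^{-np^2/32}$. This is at most $\delta$ for a suitable $n$ of the stated size.

Run weighted majority [12] over the $n$ linear classifiers, with initial weights 1. At each mistake of the vote, halve the weights of the wrong voters. After $T$ mistakes, the total weight would be at most $n(3/4)^T$ and at least $(pn/2)2^{-T/8}$. This forces $T\le5\ln(2/p)$, a contradiction. ∎

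## 4 Optimality

This section answers three questions:

1. Can any learner make fewer mistakes?
2. Can the constant in the density $\|u\|_1^2/4$ be reduced?
3. Is the exponential factor in Theorem 2 necessary?

### 4.1 The Number of Mistakes

**Theorem 4.** *Let $\|u\|\ge1$ and $d\ge\|u\|^2+\|u\|_0$. There are $n\ge\Psi(u)/3$ points in the unit ball such that every labeling of them is separated by a member of $\mathrm{Orb}(u)$. In particular, $M_s(u)\ge\Psi(u)/3$ for every $s$.*

*Proof.* For an entry of magnitude $L\ge1$, put $b=\lfloor\log_2L^2\rfloor$ and reserve a block of coordinates indexed by $\omega\in\{\pm1\}^b$. Define $b+1$ points supported on this block by

$$x^{(0)}_\omega=1/L,\qquad x^{(i)}_\omega=\omega_i/L\quad(1\le i\le b).$$

Their norms are at most 1. The labels $y_0,\dots,y_b$ are separated by placing the weight $y_0L$ at $\omega=(y_0y_i)_{i=1}^b$. Also, $\ln(1+L^2)\le2(b+1)$.

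Group the entries of magnitude below 1 as in Lemma 1. Each group supplies one point and contributes less than 2 to $\Psi(u)$. The remainder contributes less than 1. The blocks are disjoint and $n\ge1$, so $\Psi(u)\le2n+1\le3n$. ∎

Random labels on these points force $\Psi(u)/6$ expected mistakes from any randomized learner. When $n\ge2$, the standard bound of [6] shows that any batch learner has error $\Omega(\min\{1,\Psi(u)/m\})$ with constant probability for some such target and distribution. For fixed $\varepsilon$, the dependence on $u$ in Theorems 1 and 3 is therefore optimal.

### 4.2 The Density Threshold

We use Angluin's method of approximate fingerprints [2].

**Lemma 6.** *Let $\nu$ be a distribution on $\mathrm{Orb}(u)$ and let $q>0$. Suppose that for every $J$ with $|J|\le s$, some $x$ in the unit ball has $x_J=0$ and $\nu\{v:\langle v,x\rangle<1\}\le q$. Then $M_s(u)\ge1/q-1$.*

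*Proof.* Let $J$ be the features of the current classifier. It assigns the same label $\hat y$ to $x$ and $-x$. Present $(-\hat yx,-\hat y)$. This causes a mistake and excludes targets of total $\nu$-mass at most $q$. After $\lceil1/q\rceil-1$ rounds, some target remains. ∎

**Theorem 5.** *If $\|u\|_0\le2s\le d$ and $2\sqrt s<\|u\|_1$, then*

$$M_s(u)\ge\exp\Big(\frac{(\|u\|_1-2\sqrt s)^2}{2\|u\|^2}\Big)-1.$$

*Proof.* Place the magnitudes of $u$, padded with zeros, on the first $2s$ coordinates in uniformly random order. Given $J$, let $x$ equal $s^{-1/2}$ on $s$ of these coordinates outside $J$, and zero elsewhere. Pair these coordinates with the other $s$.

Condition on the unordered pairs of weights $\{\alpha_i,\beta_i\}$. With independent uniform signs $\eta_i$, we have

$$\sqrt s\,\langle v,x\rangle=\frac{\|u\|_1}2+\frac12\sum_i\eta_i(\alpha_i-\beta_i),\qquad\sum_i(\alpha_i-\beta_i)^2\le\|u\|^2.$$

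Hoeffding's inequality bounds the probability of $\langle v,x\rangle<1$ by $\exp\big(-(\|u\|_1-2\sqrt s)^2/(2\|u\|^2)\big)$. Apply Lemma 6. ∎

For example, let $u$ have $k$ entries of size $L\ge2$, fix $\varepsilon$, and let $k$ and then $d$ be large. Theorems 1, 4 and 5 give

$$M_s(u)=\Theta(k\ln L)\ \text{ if }\ s\ge\frac{\|u\|_1^2}{4(1-\varepsilon)^2},\qquad M_s(u)\ge e^{\varepsilon^2k/2}-1\ \text{ if }\ s\le\frac{(1-\varepsilon)^2\|u\|_1^2}4.$$

Here we used that $M_s(u)$ is non-increasing in $s$.

### 4.3 The Trade-off below the Threshold

**Theorem 6.** *Let $\Gamma$ and $A$ be as in (7), with $A^2\ge8\|u\|_0$. If $s\le A^2/32$ and $d\ge A\|u\|_1/8+\|u\|_0$, then $M_s(u)\ge e^{\Gamma/4}-1$.*

*Proof.* For each non-zero entry of $u$, put

$$\ell_j=\ln\Big(1+\frac{|u_j|}a\Big),\qquad D_j=\Big\lceil\frac{A|u_j|}8\Big\rceil,\qquad\xi_j=\frac{2\ell_j}{\Gamma|u_j|}.$$

Then $\xi_j\le2/A$ and $\sum_j|u_j|\xi_j=2$. Take disjoint blocks of sizes $D_j$. Independently for each $j$, place $|u_j|$ at a uniform position in block $j$.

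Given $J$, let $x$ equal $\xi_j$ on the part of block $j$ outside $J$, and zero elsewhere. Then

$$\|x\|^2\le\frac A8\sum_j|u_j|\xi_j^2+\frac{4\|u\|_0}{A^2}\le\frac12+\frac12.$$

Let $I_j$ indicate that the $j$-th weight falls in $J$, so that $\langle v,x\rangle=2-\frac2\Gamma\sum_j\ell_jI_j$. If $J$ contains $s_j$ positions of block $j$, then

$$\mathbb E\exp\Big(\sum_j\ell_jI_j\Big)=\prod_j\Big(1+\frac{s_j|u_j|}{D_ja}\Big)\le\exp\Big(\frac{8s}{Aa}\Big)\le e^{\Gamma/4}.$$

The event $\langle v,x\rangle<1$ requires $\sum_j\ell_jI_j>\Gamma/2$. By Markov's inequality it has probability at most $e^{-\Gamma/4}$. Apply Lemma 6. ∎

Thus, in high dimension and for $A^2\ge8\|u\|_0$, Theorems 2, 4 and 6 give

$$M_{\lfloor A^2/32\rfloor}(u)\ge\max\{e^{\Gamma/4}-1,\ \Psi(u)/3\},\qquad M_{\lceil136A^2\rceil}(u)\le10^4e^{8\Gamma}\Psi(u).$$

## 5 Conclusions

Under the assumption used for the soft-thresholding perceptron, each weight need contribute only a logarithm to the mistake bound, and the classifier can have a guaranteed density. The resulting mistake and generalization bounds have the optimal order for every list of weight magnitudes. The density threshold $\|u\|_1^2/4$ is sharp, and (7) describes the cost of going below it.

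Two questions remain. We have not shown that the dependence on $\varepsilon$ in Theorem 1 is optimal. We also do not know whether $O(\Psi(u))$ mistakes can be attained in polynomial time. By Lemma 1, a deterministic learner that does so must use non-linear classifiers.
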